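# Perfect matching with $k$ conflict pairs in randomized time below $2^k$

Claude

*Autonomous unpublished manuscript*

**Keywords:** Matching problem; Conflict pairs; Exact exponential algorithms; Pfaffian; Matroid intersection

## Abstract

We study exact algorithms for the minimum cost perfect matching problem with conflict pair constraints (MCPMPC). An instance with $k$ conflict pairs reduces to $2^k$ ordinary matching problems, and to our knowledge no smaller base was known, even for feasibility. For integer costs of absolute value at most $W$, we give a randomized algorithm with running time $O^*(1.999996^kW)$. If the conflict graph has bounded degree and $\mu$ maximal independent sets, we obtain randomized time $O^*(\mu^{1-\varepsilon}W)$, where $\varepsilon>0$ depends only on the degree bound. Both results follow from a general theorem: the $2^k$ Pfaffians generated by $k$ updates of bounded rank can be summed exponentially faster than they can be listed. The theorem also beats exhaustive search for any fixed number of matroids represented over the rationals or a fixed finite field, and for counting perfect matchings in a graph drawn with $k$ crossings.

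## 1. Introduction

A perfect matching of an undirected graph $G$ is a set of edges that covers every node exactly once. A cheapest one can be found in polynomial time [1], but very simple side constraints make the problem hard. In the *minimum cost perfect matching problem with conflict pair constraints (MCPMPC)*, we are given $k$ pairs of edges and may use at most one edge from each pair. The pairs form the edges of a *conflict graph* $\hat G$, whose nodes are the $s\le 2k$ edges of $G$ that take part in a conflict.

Darmann et al. [2] proved that the MCPMPC is strongly NP-hard even when the pairs are disjoint. Öncan, Zhang and Punnen [3] proved NP-hardness when $G$ consists of disjoint 4-cycles. They also gave polynomially solvable cases, heuristics and lower bounds. Branch-and-bound methods for the bipartite case appear in [4], and parameterization by the size of the matching is studied in [5].

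The standard worst-case guarantee comes from enumeration. One lists the $\mu$ maximal independent sets of $\hat G$ and solves a matching problem for each. Here $\mu\le 2^k$, and $\mu\le 3^{s/3}$ by [6]. No smaller family of conflict-free sets covers all conflict-free sets. One may instead branch on a vertex cover of $\hat G$, as is done for forcing pairs in [7], or use algebraic sieving [8], which spends a factor of two on each component that is a clique. On $k$ disjoint pairs, all three methods take $2^k$ steps.

We show that enumeration can be beaten by an exponential factor. Let the costs be integers of absolute value at most $W$, and let $O^*$ hide factors polynomial in the input length. For an arbitrary conflict graph, we give a randomized algorithm with running time $O^*(1.999996^{s/2}W)$, which is $O^*(1.999996^kW)$. For every conflict graph of bounded degree, we obtain randomized time $O^*(\mu^{1-\varepsilon}W)$. The savings are numerically very small, and the results are asymptotic.

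The main tool is a fast way of summing Pfaffians, and it applies to other problems. For example, finding a common basis of $\ell\ge3$ matroids on $m$ elements requires $2^{m-o(m)}$ queries when the matroids are given by oracles [9]. For matroids of rank $r$ represented in characteristic two, sieving takes time $O^*(2^{(\ell-2)r})$ [8]. At $r=m/2$, this does not improve on $2^m$ once $\ell\ge4$. We obtain a base below 2 for every fixed $\ell$, given representations over the rationals or a fixed finite field.

Several ingredients are borrowed. The Pfaffian approach to matchings is due to Tutte [10] and Lovász [11]. Covering a search space by neighbourhoods of codewords is the method of Dantsin et al. [12], and a related use of local search appears in [13]. Splitting a solution into three parts and multiplying matrices is the method of Nešetřil and Poljak [14] and Williams [15]. That method needs pairwise interactions, whereas a Pfaffian couples all the choices. Our observation is that near a fixed choice, the Pfaffian has a pairwise form at a constant cost per changed coordinate. When the changes are sparse, fast matrix multiplication more than repays this cost.

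Section 2 gives the formulations and the summation theorem. The algorithms for the MCPMPC follow in Section 3, and related problems are treated in Section 4. Section 5 contains concluding remarks.

## 2. Formulations and a summation scheme

Let $G=(V,E)$ be a simple graph with $n$ nodes and $m$ edges, where $n$ is even. Each edge has an integer cost $c_e$ with $|c_e|\le W$, where $W\ge1$. Let $P$ be the set of $k$ conflict pairs. The MCPMPC is

$$
\begin{aligned}
\min\quad&\sum_{e\in E}c_ex_e\\
\text{s.t.}\quad&x\text{ is the incidence vector of a perfect matching of }G,\\
&x_e+x_f\le1\quad\text{for }\{e,f\}\in P.
\end{aligned}
$$

Let $E^*$ be the set of edges that occur in $P$. Thus $\hat G=(E^*,P)$ has $s=|E^*|$ nodes, none of them isolated. The *quadratic minimum cost perfect matching problem (QMCPMP)* replaces each conflict constraint by a term $a_{ef}x_ex_f$ in the objective function [3].

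A matrix is *alternating* if it is skew-symmetric and has zero diagonal. We write $C[I]$ for the principal submatrix on an index set $I$, taken in increasing order. The Pfaffian of the empty matrix is 1, and that of a matrix of odd order is 0. The letter $J$ denotes a block diagonal matrix of the appropriate order with blocks $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$, so $\operatorname{Pf}J=1$. We use the following standard facts, which hold over every field.

- **(F1)** $\operatorname{Pf}(U^{\mathsf T}CU)=\det U\cdot\operatorname{Pf}C$ for square $U$. Pfaffians can be computed with polynomially many field operations.
- **(F2)** If $q$ is even, an alternating matrix of rank at most $q$ can be written as $UJ^{-1}U^{\mathsf T}$, where $U$ has $q$ columns. Gaussian elimination finds such a $U$.
- **(F3)** Two $N\times N$ matrices can be multiplied with $O(N^{2.372})$ field operations [16].

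When working modulo a varying prime, we use one fixed bilinear algorithm over $\mathbb Q$ for (F3). It is valid modulo every prime larger than an absolute constant $p_0$.

The first lemma turns updates of low rank into principal submatrices. For $Z\subseteq\{1,\dots,k\}$, put

$$I(Z)=\bigcup_{i\in Z}\{(i-1)q+1,\dots,iq\}.$$

**Lemma 1.** *Let $q$ be even, and let $R,B_1,\dots,B_k$ be alternating matrices of order $n$. Suppose that $R$ is nonsingular and that each $B_i$ has rank at most $q$. With polynomially many operations one can find an alternating matrix $C$ of order $qk$ such that, for every $Z$,*

$$\operatorname{Pf}\Big(R+\sum_{i\in Z}B_i\Big)=\operatorname{Pf}R\cdot\operatorname{Pf}C[I(Z)].$$

**Proof.** Write $B_i=U_iJ^{-1}U_i^{\mathsf T}$ by (F2). Put $U=(U_1\ \cdots\ U_k)$ and $C=J+U^{\mathsf T}R^{-1}U$. Let $U_Z$ consist of the columns of $U$ in $I(Z)$, and consider

$$\begin{pmatrix}R&U_Z\\-U_Z^{\mathsf T}&J\end{pmatrix}.$$

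We can clear the off-diagonal blocks by a congruence of determinant 1, using either diagonal block as the pivot. Pivoting on $J$ leaves the blocks $R+U_ZJ^{-1}U_Z^{\mathsf T}=R+\sum_{i\in Z}B_i$ and $J$. Pivoting on $R$ leaves the blocks $R$ and $C[I(Z)]$. The two Pfaffians agree by (F1). $\square$

Next, divide the indices of an alternating matrix $C$ into three consecutive intervals, and write $C=C_{12}+C_{23}+C_{31}$. Here $C_{ab}$ keeps the entries inside interval $a$ and those between intervals $a$ and $b$, and is zero elsewhere. For disjoint index sets $L$ and $K$, let $\operatorname{sgn}(L,K)$ be the sign of the permutation that sorts the increasing list of $L$ followed by that of $K$.

**Lemma 2.** *If $I_a$ is a subset of interval $a$ for $a=1,2,3$, then*

$$
\operatorname{Pf}C[I_1\cup I_2\cup I_3]=\sum\Big(\prod_{a=1}^3\operatorname{sgn}(L_a,K_a)\Big)
\operatorname{Pf}C_{12}[K_1\cup L_2]\,
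\operatorname{Pf}C_{23}[K_2\cup L_3]\,
\operatorname{Pf}C_{31}[L_1\cup K_3],
$$

*where the sum runs over all $L_a\subseteq I_a$ $(a=1,2,3)$, and $K_a=I_a\setminus L_a$.*

**Proof.** Work in the exterior algebra with one generator $\theta_i$ for each index. Let $\theta_I$ be the product of the generators in $I$ in increasing order. By the definition of the Pfaffian,

$$\Gamma(C):=\prod_{i<j}\big(1+C(i,j)\,\theta_i\theta_j\big)=\sum_I\operatorname{Pf}C[I]\,\theta_I.$$

The factors commute, and each entry of $C$ is assigned to exactly one of the three summands. Hence $\Gamma(C)=\Gamma(C_{12})\Gamma(C_{23})\Gamma(C_{31})$.

A term of this product contributes to the coefficient of $\theta_{I_1}\theta_{I_2}\theta_{I_3}$ only if its monomials have the form

$$(\theta_{K_1}\theta_{L_2})(\theta_{K_2}\theta_{L_3})(\theta_{L_1}\theta_{K_3}),$$

where $L_a$ and $K_a$ partition $I_a$. In a nonzero term each bracket has even degree, so $\theta_{L_1}$ can be moved to the front without a change of sign. Finally, $\theta_{L_a}\theta_{K_a}=\operatorname{sgn}(L_a,K_a)\theta_{I_a}$. $\square$

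For even $q\ge2$, define

$$\gamma_q=2^{1-\delta_q},\qquad \delta_q=\frac{0.14q+0.628}{3(2^{4q+1}-1)}.$$

Then $1<\gamma_q<2$. In particular, $\delta_4=1.188/393213$, which gives $\gamma_4<1.999996$. For $z\in\{0,1\}^k$, write $w^z=\prod_{i:z_i=1}w_i$.

**Theorem 1.** *Fix an even integer $q\ge2$. Let $A,B_1,\dots,B_k$ be alternating matrices of even order $n$ over a field with more than $n$ elements, where each $B_i$ has rank at most $q$. For any field elements $w_1,\dots,w_k$, the sum*

$$\sum_{z\in\{0,1\}^k}w^z\operatorname{Pf}\Big(A+\sum_{i=1}^kz_iB_i\Big)\tag{1}$$

*can be computed deterministically with $\gamma_q^k(n+k)^{O(1)}$ field operations.*

**Proof.** *Step 1: partitioning the cube.* Put $r=4q+1$ and $D=2^r-1$. The binary Hamming code of length $D$ has $2^{D-r}$ words, and every vector in $\{0,1\}^D$ is within distance one of exactly one of them [17].

Write $k=3gD+k_0$ with $0\le k_0<3D$. Divide the first $3gD$ coordinates into three consecutive *groups*, each made of $g$ *segments* of length $D$. A vector $\sigma\in\{0,1\}^k$ is a *centre* if its restriction to every segment is a codeword. The *cell* of $\sigma$ consists of the vectors obtained from $\sigma$ by changing at most one coordinate in each segment, and no other coordinate. There are $2^{k-3gr}$ cells, and they partition $\{0,1\}^k$. We compute the contribution of each cell to (1) separately.

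*Step 2: rewriting one cell.* Fix a centre $\sigma$, and put

$$R=A+\sum_i\sigma_iB_i,\qquad B_i'=(1-2\sigma_i)B_i.$$

A vector $z$ in the cell is specified by its sets $Z_1,Z_2,Z_3$ of changed coordinates in the three groups. These sets are chosen independently, and the matrix belonging to $z$ is $R+\sum_{i\in Z_1\cup Z_2\cup Z_3}B_i'$. Its weight factors as

$$w^z=u_0\,u_1(Z_1)\,u_2(Z_2)\,u_3(Z_3),$$

where $u_a$ collects the factors from group $a$, and $u_0$ those from the last $k_0$ coordinates.

Suppose first that $R$ is nonsingular. By Lemma 1, applied to $R$ and the $B_i'$, the cell contributes $u_0\operatorname{Pf}R$ times

$$\sum_{Z_1,Z_2,Z_3}u_1(Z_1)u_2(Z_2)u_3(Z_3)\operatorname{Pf}C[I(Z_1)\cup I(Z_2)\cup I(Z_3)].\tag{2}$$

We discard the last $qk_0$ rows and columns of $C$, which are not used. The three groups then define three consecutive index intervals.

*Step 3: a matrix product.* A *state* of group $a$ is a pair $S_a=(Z_a,L_a)$ with $L_a\subseteq I(Z_a)$. It determines $K_a=I(Z_a)\setminus L_a$. In each segment we either change nothing, or choose one coordinate and a subset of its $q$ indices. The number of states of a group is therefore

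$$N=(1+2^qD)^g\le2^{(q+r)g}.$$

Define three $N\times N$ matrices by

$$
\begin{aligned}
Q_1(S_1,S_2)&=u_1(Z_1)\operatorname{sgn}(L_1,K_1)\operatorname{Pf}C_{12}[K_1\cup L_2],\\
Q_2(S_2,S_3)&=u_2(Z_2)\operatorname{sgn}(L_2,K_2)\operatorname{Pf}C_{23}[K_2\cup L_3],\\
Q_3(S_3,S_1)&=u_3(Z_3)\operatorname{sgn}(L_3,K_3)\operatorname{Pf}C_{31}[L_1\cup K_3].
\end{aligned}
$$

By Lemma 2, the sum (2) is the trace of $Q_1Q_2Q_3$. Each entry takes polynomially many operations. By (F3), the cell is handled with $N^{2.372}(n+k)^{O(1)}$ operations.

*Step 4: singular centres.* If $R$ is singular, replace it by $R+\lambda J$. The contribution of the cell becomes a polynomial in $\lambda$ of degree at most $n/2$. The polynomial $\operatorname{Pf}(R+\lambda J)$ is monic of degree $n/2$. Hence, among any $n+1$ field elements, at least $n/2+1$ make $R+\lambda J$ nonsingular. We apply Steps 2 and 3 at these values, interpolate, and set $\lambda=0$.

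*Step 5: total work.* Up to a polynomial factor, the number of operations is at most

$$2^{k-3gr+2.372(q+r)g}=2^{k-(0.14q+0.628)g}.$$

Since $g>k/(3D)-1$, this is $O(\gamma_q^k)$. $\square$

## 3. Exact algorithms

Orient the edges of $G$, and give each edge a value $y_e$. For $F\subseteq E$, the *Tutte matrix* $T(F)$ has entry $y_e$ in position $(u,v)$ and $-y_e$ in position $(v,u)$ for every $e\in F$ directed from $u$ to $v$. All other entries are zero. Then

$$\operatorname{Pf}T(F)=\sum_{M\subseteq F}\operatorname{sgn}(M)\prod_{e\in M}y_e,\tag{3}$$

where $M$ ranges over perfect matchings and $\operatorname{sgn}(M)=\pm1$ does not depend on $F$. Adding or deleting one edge changes $T(F)$ by an alternating matrix of rank at most 2.

The next lemma is the usual passage from evaluation to optimization.

**Lemma 3.** *Let $\mathcal F$ be a family of perfect matchings with values $\operatorname{val}(M)\in\{0,\dots,L\}$. Let*

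$$\Psi(\xi,w,t)=\sum_{M\in\mathcal F}\alpha_M(w)\,t^{\operatorname{val}(M)}\prod_{e\in M}\xi_e,$$

*where each $\alpha_M$ is an integer polynomial of degree at most $m$ with some coefficient equal to $\pm1$. Suppose that, modulo any prime $p>p_0+L+10(m+n)^2$, we can evaluate $\Psi$ at any point with $t\ne0$ using $H$ operations. Then a randomized algorithm with running time $O^*(H(L+1))$ returns an edge set. If $\mathcal F\ne\emptyset$, this set is a member of $\mathcal F$ of minimum value with probability at least $9/10$.*

**Proof.** Find the least such prime by a sieve. Given $F\subseteq E$, set $\xi_e=0$ for $e\notin F$, and choose the other $\xi_e$ and all $w_i$ independently and uniformly modulo $p$. Evaluate $\Psi$ at $L+1$ nonzero values of $t$, and recover it as a polynomial in $t$ by fast interpolation [18].

Distinct matchings have distinct monomials in $\xi$. By the Schwartz–Zippel lemma [19], the least exponent of $t$ equals the least value of a member of $\mathcal F$ inside $F$, except with probability at most $(m+n)/p$. The zero polynomial is read as the value $+\infty$.

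Compute this value for $F=E$. Then examine the edges in turn, and delete an edge from $F$ whenever this leaves the value unchanged. If all $m+1$ computations are correct and $\mathcal F\neq\emptyset$, the final $F$ is an optimal member of $\mathcal F$. The total error probability is at most $(m+1)(m+n)/p\le1/10$. $\square$

Our algorithms cover the feasible matchings by subfamilies and apply Lemma 3 to each. They discard every returned set that is not a feasible matching, and output the cheapest remaining one, or "infeasible" if none remains. Success on one subfamily that contains an optimum is enough. We say that such an algorithm *solves* the problem: it never outputs an infeasible matching, and it finds an optimum, if there is one, with probability at least $9/10$.

**Theorem 2.** *For arbitrary $G$ and $\hat G$, and integer costs of absolute value at most $W$, a randomized algorithm solves the MCPMPC in time $O^*(1.999996^{s/2}W)$. In particular, it takes time $O^*(1.999996^kW)$, and feasibility can be decided in randomized time $O^*(1.999996^k)$.*

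**Proof.** Put $\beta=\sqrt{1.999996}>1.4$. Add $W$ to every cost, so that all perfect matchings have cost between 0 and $L=nW$.

We first simplify $\hat G$. To *branch on* a node $e$ of $\hat G$, create two subproblems. In the first, delete $e$ from $G$. In the second, delete all edges in conflict with $e$. Every feasible matching survives in at least one of them. Deleted nodes and isolated nodes are removed from $\hat G$. We repeatedly use the first applicable rule below.

1. If a node has degree at least 3, branch on it. The value of $s$ falls by at least 1 and 4, respectively.
2. If a component is a path with at least three nodes, branch on the neighbour of an end. The value of $s$ falls by at least 2 and 3.
3. If a component is a cycle with at least four nodes, branch on one of its nodes, and apply rule 2 to the path left in the first subproblem. In the three resulting subproblems, $s$ falls by at least 3, 4 and 3.

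As $\beta>1.4$, each of

$$\beta^{-1}+\beta^{-4},\qquad\beta^{-2}+\beta^{-3},\qquad2\beta^{-3}+\beta^{-4}$$

is less than 1. Thus the sum of $\beta^s$ over the current subproblems never increases. It remains to solve a final subproblem in time $O^*(\beta^sW)$.

In a final subproblem, $\hat G$ consists of $j$ single edges $\{e_i,f_i\}$ and $\tau$ triangles, with $s=2j+3\tau$. For $z\in\{0,1\}^j$ and a set $S$ of triangles, obtain $F_{S,z}$ from $E$ as follows. Delete $f_i$ if $z_i=0$, delete $e_i$ if $z_i=1$, and delete the three members of each triangle in $S$. Put $y_e=\eta\,\xi_et^{c_e}$ if $e$ belongs to a triangle of $\hat G$, and $y_e=\xi_et^{c_e}$ otherwise. Consider

$$\Phi=\sum_S(\eta-1)^{|S|}\sum_{z\in\{0,1\}^j}w^z\operatorname{Pf}T(F_{S,z}).$$

By (3), a perfect matching $M$ contributes $\operatorname{sgn}(M)\,t^{c(M)}\prod_{e\in M}\xi_e$ times one factor for each component of $\hat G$.

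- The pair $\{e_i,f_i\}$ gives $1+w_i$ if $M$ uses neither member, $1$ if it uses only $e_i$, $w_i$ if it uses only $f_i$, and $0$ if it uses both.
- A triangle gives $1+(\eta-1)=\eta$ if $M$ uses none of its members, and $\eta^a$ if $M$ uses $a\ge1$ of them.

Let $\Psi$ be the coefficient of $\eta^\tau$ in $\Phi$. Exactly the feasible matchings contribute to $\Psi$, and it has the form required by Lemma 3.

For fixed $S$, the inner sum in $\Phi$ has the form (1) with $B_i=T(\{f_i\})-T(\{e_i\})$, which has rank at most 4. The degree of $\Phi$ in $\eta$ is at most $3\tau$. By Theorem 1 and interpolation in $\eta$, we can evaluate $\Psi$ with $O^*(2^\tau\gamma_4^j)$ operations. This is $O^*(\beta^s)$, because $2<\beta^3$ and $\gamma_4<\beta^2$. Lemma 3 completes the algorithm.

The remaining assertions follow from $s\le2k$ and by taking all costs to be zero. $\square$

The branching rules and the sieve for triangles are standard devices, and by themselves they give $2^{s/2}$. Theorem 1 is what takes the bound below that value.

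Theorem 2 concerns the worst conflict graph of a given size. We now show that, for bounded degree, enumeration is beaten on every conflict graph.

**Theorem 3.** *For every $\Delta\ge1$ there is an $\varepsilon>0$ with the following property. If $\hat G$ has maximum degree at most $\Delta$ and has $\mu$ maximal independent sets, and the costs are integers of absolute value at most $W$, then a randomized algorithm solves the MCPMPC in time $O^*(\mu^{1-\varepsilon}W)$.*

**Proof.** We may assume that $P\ne\emptyset$, and we shift the costs as before. A perfect matching is feasible if and only if it lies in $(E\setminus E^*)\cup I$ for some maximal independent set $I$ of $\hat G$. We shall partition these sets into cubes to which Theorem 1 applies. All distances and neighbourhoods below refer to $\hat G$.

Greedily choose a maximal set of nodes $v_1,\dots,v_h$ at pairwise distance at least 11. Then $h\ge s/(\Delta+1)^{10}$. Let $X_i$ and $Y_i$ be the balls of radius 3 and 4 around $v_i$, and let $X$ and $Y$ be their respective unions.

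Fix an order of the nodes. For a maximal independent set $I$, let $\pi(I)$ be the maximal independent set of $\hat G-X$ obtained by extending $I\setminus X$ greedily in this order. A node outside $Y\cup I$ has a neighbour in $I\setminus X$, so it is not added. Hence $I$ and $\pi(I)$ agree outside $Y$.

Fix a maximal independent set $S$ of $\hat G-X$. The fibre $\pi^{-1}(S)$ is nonempty, since it contains every extension of $S$ to a maximal independent set of $\hat G$. A node set $I$ belongs to the fibre if and only if the following conditions hold at every node $u$.

- (a) The node $u$ belongs to $I$ if and only if it has no neighbour in $I$.
- (b) If $u\notin X\cup S$, then $u\notin I$, and $u$ has a neighbour in $I\setminus X$ or an earlier neighbour in $S$.

Indeed, (a) says that $I$ is a maximal independent set. Condition (b) says that $I\setminus X\subseteq S$ and that the greedy procedure rejects every node outside $S$.

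The conditions at $u$ involve only the closed neighbourhood of $u$, which meets at most one $Y_i$. Consequently the fibre is a product. Its members agree with $S$ outside $Y$, and their traces on the sets $Y_i$ are chosen independently from families $\mathcal O_i\subseteq2^{Y_i}$. Since $|Y_i|\le(\Delta+1)^4$, these families can be found by inspection.

We claim that $d_i=|\mathcal O_i|\ge2$. Take $I$ in the fibre. As $v_i$ is not isolated, some node $u$ within distance one of $v_i$ is outside $I$. Insert $u$, remove its neighbours, and extend the result to a maximal independent set. Every changed node is within distance two of $u$, and so lies in $X_i$. The new set belongs to the same fibre and has a different trace on $Y_i$. This proves the claim.

Partition each $\mathcal O_i$ into pairs and at most one singleton. Choosing one part for every $i$ partitions the fibre into cubes. Consider a cube with $j$ pairs, and write its members as $I_z$, $z\in\{0,1\}^j$. With $y_e=\xi_et^{c_e}$, put

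$$\Psi=\sum_zw^z\operatorname{Pf}T\big((E\setminus E^*)\cup I_z\big).$$

By (3), this polynomial has the form required by Lemma 3 for the matchings covered by the cube. It also has the form (1) with $q=2(\Delta+1)^4$. The cube therefore takes time $O^*(\gamma_q^jW)$.

Put $\rho=(\gamma_q+1)/3<1$. Since every $d_i\ge2$, the sum of $\gamma_q^j$ over the cubes of the fibre is

$$\prod_{i=1}^h\big(\lfloor d_i/2\rfloor\gamma_q+(d_i\bmod2)\big)\le\prod_{i=1}^h\rho\,d_i=\rho^h\,|\pi^{-1}(S)|.$$

The sets $S$ can be listed in polynomial time per set [20]. Summing over them gives total time $O^*(\rho^h\mu W)$. Finally, $\mu\le2^s$ implies $\rho^h\le\mu^{-\varepsilon}$ for $\varepsilon=\log_2(1/\rho)/(\Delta+1)^{10}$. $\square$

**Corollary 1.** *For arbitrary nonnegative rational costs and $0<\delta\le1$, a feasible matching of cost at most $1+\delta$ times the optimum can be found, if one exists, with probability at least $9/10$. The running time is that of Theorem 2, or of Theorem 3 for bounded degree, with $W$ replaced by $1/\delta$.*

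**Proof.** Try each edge cost $b$ as the largest cost in an optimal matching, and delete all more expensive edges. This increases neither $s$ nor $\mu$. If $b=0$, solve the resulting instance directly. Otherwise replace $c_e$ by $\lfloor nc_e/(\delta b)\rfloor\le n/\delta$ and solve. For the correct $b$, rounding loses at most $\delta b/2$, and $b$ is at most the optimum. Return the best matching found. $\square$

## 4. Related problems

We begin with the quadratic formulation.

**Theorem 4.** *A randomized algorithm solves the QMCPMP with $k$ quadratic terms and integer coefficients of absolute value at most $W$ in time $O^*(1.999996^kW)$.*

**Proof.** If an edge $e$ occurs in at least two quadratic terms, branch on $x_e$. For $x_e=0$ delete $e$, and for $x_e=1$ delete the other edges at its ends. Substituting the value removes at least two quadratic terms in either case. Since $2<\gamma_4^2$, it suffices to treat terms $a_ix_{e_i}x_{f_i}$ on disjoint pairs.

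Use $x_ex_f=(1-x_e)(1-x_f)+x_e+x_f-1$ to write the objective function as a constant plus

$$\sum_ec'_ex_e+\sum_ia_i(1-x_{e_i})(1-x_{f_i}).$$

Let $F_z$ be obtained from $E$ by deleting both $e_i$ and $f_i$ whenever $z_i=1$. Take $y_e=\xi_et^{c'_e}$ and $w_i=t^{a_i}-1$. In $\sum_zw^z\operatorname{Pf}T(F_z)$, pair $i$ gives a matching the factor $t^{a_i}$ if both edges are absent, and the factor 1 otherwise. After multiplication by a power of $t$, this sum is a polynomial as in Lemma 3, with $\alpha_M=\pm1$ and $L=O((n+k)W)$. Theorem 1 evaluates it with $q=4$. $\square$

In the next two proofs, an integer with polynomially many bits is recovered by applying Theorem 1 modulo polynomially many primes and using the Chinese remainder theorem. The primes are taken large enough for Theorem 1, for (F3) and for interpolation.

**Theorem 5.** *Fix $\ell$. Given matrices representing $\ell$ matroids on the same $m$ elements, the existence of a common basis can be decided in time $O^*(\gamma_{2\ell}^m)$, where $\gamma_{2\ell}<2$. The algorithm is deterministic for matrices over $\mathbb Q$, and randomized for matrices over a fixed finite field.*

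**Proof.** We may assume that the matrices $U_1,\dots,U_\ell$ all have size $r\times m$ and rank $r$, and that they are integral in the rational case. For $z\in\{0,1\}^m$, let $Q(z)$ be block diagonal with blocks $U_j\operatorname{diag}(z)U_j^{\mathsf T}$. Then

$$\det Q(z)=\pm\operatorname{Pf}\begin{pmatrix}0&Q(z)\\-Q(z)^{\mathsf T}&0\end{pmatrix},$$

with a sign independent of $z$. Each $z_i$ contributes an update of rank at most $2\ell$ to the last matrix. Thus Theorem 1 evaluates $\sum_zw^z\det Q(z)$.

Put $w_i=\xi_it$, and interpolate the coefficient of $t^r$. Only vectors $z$ with $r$ ones contribute to it, so it equals

$$\sum_{|Z|=r}\ \prod_{i\in Z}\xi_i\prod_{j=1}^{\ell}(\det U_{j,Z})^2,$$

where $U_{j,Z}$ consists of the columns of $U_j$ in $Z$. This polynomial is nonzero exactly when a common basis exists. Over $\mathbb Q$ all its coefficients are nonnegative, so we take every $\xi_i=1$. Over a finite field, we choose the $\xi_i$ at random from an extension with more than $10m+2\ell r$ elements and apply [19]. $\square$

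Our last application extends the counting of perfect matchings in planar graphs. Each crossing of a drawing is understood to involve exactly two distinct edges.

**Theorem 6.** *Given a drawing of $G$ in the plane with $k$ crossings, its perfect matchings can be counted deterministically in time $O^*(1.999996^k)$.*

**Proof.** Subdivide each edge an even number of times, so that every edge is crossed at most once and crossing edges have no common end. This preserves the number of perfect matchings. Let $\{e_i,f_i\}$ be the crossing pairs.

Tesler [21] constructs, in polynomial time, an orientation for which $\operatorname{sgn}(M)=\sigma_0(-1)^{\operatorname{cr}(M)}$ for every perfect matching $M$. Here $\sigma_0=\pm1$ is fixed, and $\operatorname{cr}(M)$ is the number of crossings between edges of $M$. For binary $x_e$ and $x_f$,

$$(-1)^{x_e+x_f}\big(1-2(1-x_e)(1-x_f)\big)=-(-1)^{x_ex_f}.$$

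Take $y_e=-1$ on crossed edges and $y_e=1$ elsewhere. Take every $w_i=-2$, and define $F_z$ as in the proof of Theorem 4. By (3), every perfect matching contributes $\sigma_0(-1)^k$ to $\sum_zw^z\operatorname{Pf}T(F_z)$. The absolute value of this sum is the required number, and Theorem 1 computes the sum with $q=4$. $\square$

## 5. Concluding remarks

We have shown that the MCPMPC with polynomially bounded integer costs can be solved by a randomized algorithm exponentially faster than by resolving its $k$ conflicts in all possible ways. For conflict graphs of bounded degree, the same holds relative to listing their maximal independent sets.

The method is not a practical alternative to branch-and-bound, and we report no experiments. With our parameters, the first matrix product in Theorem 2 that combines different choices appears at $393213$ disjoint pairs. The algorithms also use exponential space. Any matrix multiplication exponent below 3 gives some base below 2, provided the Hamming code is long enough.

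Three questions remain. The first is whether the MCPMPC admits a substantially smaller base. The second is whether Theorem 2 can be made deterministic. The third is whether the factor $W$ can be replaced by a polynomial in $\log W$. For unrestricted nonnegative costs, we have proved only the approximation guarantee of Corollary 1.

## References

[1] Edmonds J. Maximum matching and a polyhedron with 0,1-vertices. Journal of Research of the National Bureau of Standards 1965;69B:125–30.

[2] Darmann A, Pferschy U, Schauer J, Woeginger GJ. Paths, trees and matchings under disjunctive constraints. Discrete Applied Mathematics 2011;159:1726–35.

[3] Öncan T, Zhang R, Punnen AP. The minimum cost perfect matching problem with conflict pair constraints. Computers & Operations Research 2013;40:920–30.

[4] Öncan T, Şuvak Z, Akyüz MH, Altınel İK. Assignment problem with conflicts. Computers & Operations Research 2019;111:214–29.

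[5] Agrawal A, Jain P, Kanesh L, Saurabh S. Parameterized complexity of conflict-free matchings and paths. Algorithmica 2020;82:1939–65.

[6] Moon JW, Moser L. On cliques in graphs. Israel Journal of Mathematics 1965;3:23–8.

[7] On finding a maximum matching with positive disjunctive constraints – a parameterized perspective. arXiv:2612.38699; 2026.

[8] Eiben E, Koana T, Wahlström M. Determinantal sieving. In: Proceedings of SODA; 2024.

[9] Doron-Arad I, Kulik A, Shachnai H. You (almost) can't beat brute force for 3-matroid intersection. arXiv:2412.02217; 2024.

[10] Tutte WT. The factorization of linear graphs. Journal of the London Mathematical Society 1947;22:107–11.

[11] Lovász L. On determinants, matchings, and random algorithms. In: Fundamentals of Computation Theory; 1979. p. 565–74.

[12] Dantsin E, Goerdt A, Hirsch EA, Kannan R, Kleinberg J, Papadimitriou C, Raghavan P, Schöning U. A deterministic $(2-2/(k+1))^n$ algorithm for $k$-SAT based on local search. Theoretical Computer Science 2002;289:69–83.

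[13] Fomin FV, Gaspers S, Lokshtanov D, Saurabh S. Exact algorithms via monotone local search. Journal of the ACM 2019;66(2):8.

[14] Nešetřil J, Poljak S. On the complexity of the subgraph problem. Commentationes Mathematicae Universitatis Carolinae 1985;26:415–9.

[15] Williams R. A new algorithm for optimal 2-constraint satisfaction and its implications. Theoretical Computer Science 2005;348:357–65.

[16] Vassilevska Williams V, Xu Y, Xu Z, Zhou R. New bounds for matrix multiplication: from alpha to omega. In: Proceedings of SODA; 2024.

[17] Hamming RW. Error detecting and error correcting codes. Bell System Technical Journal 1950;29:147–60.

[18] von zur Gathen J, Gerhard J. Modern computer algebra. 3rd ed. Cambridge University Press; 2013.

[19] Schwartz JT. Fast probabilistic algorithms for verification of polynomial identities. Journal of the ACM 1980;27:701–17.

[20] Tsukiyama S, Ide M, Ariyoshi H, Shirakawa I. A new algorithm for generating all the maximal independent sets. SIAM Journal on Computing 1977;6:505–17.

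[21] Tesler G. Matchings in graphs on non-orientable surfaces. Journal of Combinatorial Theory, Series B 2000;78:198–231.
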